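\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof: }}{\hfill$\blacksquare$\vspace{2mm}}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathcal A}
\newcommand{\PL}{\Pr\nolimits_{\mathrm{PL}}}

\title{Splitting, Merging and Identifying\\ Mixtures of Plackett-Luce Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when two finite mixtures of Plackett-Luce models induce the same distribution over rankings. One step of a P\'olya urn splits any Plackett-Luce model over $m$ alternatives into a mixture of $m$ others. We prove that this is the only source of non-identifiability: for all $m$ and all numbers of components, two mixtures agree if and only if finitely many splits and merges turn one into the other.
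We then give an explicit condition, testable in polynomial time, under which a given mixture of $k$ components is identifiable. It shows that if every two components differ on at least $\Delta$ alternatives, where $\mathrm{polylog}(m)\le\Delta\le m/2$, then the threshold for identifiability is $k\approx\Delta m$, up to logarithmic factors. If the components also have distinct subset sums, then $k$ may be as large as $2^{c\Delta^{1/6}}$.
\end{abstract}

\section{Introduction}

Rankings collected from voters, consumers or annotators seldom come from a homogeneous population. A standard remedy is to fit a mixture of $k$ {\em Plackett-Luce} models \citep{Luce59,Plackett75}, abbreviated $k$-PL, and to read each component as a type of agent. This is how \citet{Gormley08} obtained four voting blocs from ballots over five candidates. Such a reading is justified only if no other mixture explains the data equally well.

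\citet{Zhao16} showed that this can fail. For $m\le 2k-1$ alternatives they constructed two different $k$-PL parameters with the same distribution over rankings. They also proved that the failures have Lebesgue measure zero when $m\ge6$ and $k\le\lfloor\frac{m-2}2\rfloor!$. Their construction is very special, because $m-1$ alternatives are tied in every component, and the measure-zero statement does not describe where the other failures lie. They asked for an efficient way to tell whether a fitted parameter is one of them. We study the following two questions.

\vspace{1mm}
\noindent{\bf Q1.} Exactly when do two Plackett-Luce mixtures have the same distribution over rankings?

\noindent{\bf Q2.} Which explicit properties of a parameter guarantee that it is identifiable when $m<2k$?

\subsection{Our Contributions}

Write $|\theta|=\sum_j\theta_j$ for a positive weight vector $\theta$, and let $e_j$ be the $j$th unit vector. For every $\lambda>0$ and every ranking $V$,
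\begin{equation}\label{eq:polya}
\PL(V|\theta)=\sum_{j=1}^m\frac{\theta_j}{|\theta|}\,\PL(V|\theta+\lambda e_j).
\end{equation}
For instance, $\mathrm{PL}(1,2,3)=\frac16\mathrm{PL}(2,2,3)+\frac13\mathrm{PL}(1,3,3)+\frac12\mathrm{PL}(1,2,4)$. A {\em split} applies \eqref{eq:polya} to some or all of the mass of one component. A {\em merge} undoes a split. Our first theorem answers Q1 completely.

\vspace{2mm}
\noindent{\bf Theorem~\ref{thm:moves}.} {\em Two finite mixtures of Plackett-Luce models have the same distribution over rankings if and only if a finite sequence of splits and merges transforms one into the other.}
\vspace{2mm}

There is no restriction on $m$, on the numbers of components, or on the positive weights. Every step of the sequence is a genuine mixture, although it may have more components than either end. In particular, the tied examples of \citet{Zhao16} are consequences of \eqref{eq:polya}. Ties are not needed for non-identifiability, since the right side of \eqref{eq:polya} is a non-identifiable $m$-PL for every $\theta$. The identity also shows that rank data never bound the number of types from above. With five candidates, any voting bloc can be replaced by five other blocs without changing the likelihood.

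For Q2, the {\em distance} between two components is the least number of weights that must be changed to make their weight vectors proportional. Theorem~\ref{thm:cert} gives a sufficient condition for identifiability that counts subset sums of pairs of components. It has the following consequence, in which $C$ is an absolute constant.

\vspace{2mm}
\noindent{\bf Theorem~\ref{thm:dist}.} {\em A $k$-PL parameter whose components are at pairwise distance at least $\Delta\ge C\log^6k$ is identifiable if $Ck\log^{10}k\le\Delta m$, or if each component has distinct subset sums. Conversely, for $\Delta\le m/2$ and $2k\ge\Delta(m-\Delta)+2$, some $k$-PL parameter with pairwise distance $\Delta$ is non-identifiable.}
\vspace{2mm}

So when the components differ on a constant fraction of the alternatives, $\sqrt k\cdot\mathrm{polylog}(k)$ alternatives suffice, and order $\sqrt k$ can be necessary. The condition on subset sums gives an explicit set of identifiable parameters for $k$ up to $2^{cm^{1/6}}$. Both conditions allow arbitrarily small differences between components and arbitrary positive mixing coefficients. Section~\ref{sec:alg} turns them into a one-sided test that runs in time polynomial in both $k$ and $m$.

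\subsection{Related Work and Discussions}

The closest earlier work is that of \citet{Zhao16}. We use two of their ideas: rankings of disjoint sets of alternatives form a tensor to which the theorem of \citet{Kruskal77} applies, as in \citet{Allman09}, and divided differences produce non-identifiable examples. The negative half of Theorem~\ref{thm:dist} extends their construction, which is the case $\Delta=1$. Their conjecture that $m\ge2k$ always suffices includes components at distance one, and we do not address it.

Later work treats partial orders \citep{Zhao19} and two-component mixtures observed through choices or comparisons \citep{Chierichetti18,Tang20,Zhang22}. The barrier at $m=2k-1$ has recently appeared as a limitation in multi-objective alignment \citep{Li26}. \citet{Sturmfels12} study the polynomial equations satisfied by a Plackett-Luce distribution, whereas we describe the linear relations among different ones. For mixtures of product distributions, the identifiable number of components is linear in the number of coordinates that separate them \citep{Tahmasebi18}. Theorem~\ref{thm:dist} shows that rankings gain a further factor of about $m$.

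Identity~\eqref{eq:polya} is elementary. It follows from the exchangeability of P\'olya urns \citep{Blackwell73}, and it has the same form as the shift identity that \citet{Nguyen26} use to show that Dirichlet mixtures are non-identifiable. The content of Theorem~\ref{thm:moves} is that no other relation is needed. Its proof degenerates the identity to weighted power sums. Similar degenerations occur in work on vector fields on the line \citep{Feigin80} and on the rational Steenrod algebra \citep{Hivert04}.

The proof of Theorem~\ref{thm:cert} combines three known tools. The first is a linear form of Pl\"unnecke's inequality \citep{Lecouvey14}, which we prove by the method of \citet{Petridis12}. The second is the primary decomposition of \citet{Burity20}. The third is the concentration inequality of \citet{Kesten69}, which we use to compare two random sums in the spirit of \citet{Kahn95}.

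\section{Preliminaries}

Let $\A=\{1,\dots,m\}$ be the set of alternatives, with $m\ge2$. For $\theta\in\R^m_{>0}$ and $S\subseteq\A$, let $\theta(S)=\sum_{i\in S}\theta_i$, and let $\theta_S$ be the restriction of $\theta$ to $S$. Logarithms are to base $2$.

\begin{dfn}
(Plackett-Luce model). Given $\theta\in\R^m_{>0}$, the ranking $V=i_1\succ\dots\succ i_m$ has probability
\[
\PL(V|\theta)=\prod_{j=1}^m\frac{\theta_{i_j}}{\theta_{i_j}+\dots+\theta_{i_m}}.
\]
\end{dfn}

Proportional weight vectors give the same distribution, and we regard them as the same {\em component}. We write $\delta_\theta$ for the unit mass on that component.

\begin{dfn}
(Mixtures and identifiability). A {\em $k$-PL parameter} is a measure $\mu=\sum_{r=1}^k\alpha_r\delta_{\theta^{(r)}}$ with $k$ distinct components, $\alpha_r>0$ and $\sum_r\alpha_r=1$. It gives $V$ the probability $\sum_r\alpha_r\PL(V|\theta^{(r)})$. A {\em mixture} is a $k$-PL parameter for some finite $k$. A $k$-PL parameter is {\em identifiable} if no other mixture with at most $k$ components has the same distribution over rankings.
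\end{dfn}

\begin{dfn}
(Splits and merges). For $\theta\in\R^m_{>0}$ and $\lambda>0$, let
\[
\rho_{\theta,\lambda}=\sum_{j=1}^m\frac{\theta_j}{|\theta|}\,\delta_{\theta+\lambda e_j}-\delta_\theta .
\]
If $\mu$ and $\mu+c\rho_{\theta,\lambda}$ are both mixtures, the passage from the first to the second is a {\em split} when $c>0$ and a {\em merge} when $c<0$.
\end{dfn}

For $B\subseteq\A$, let $W_B$ be the linear span of the functions $\theta\mapsto\PL(V|\theta_B)$, where $V$ ranges over the rankings of $B$. Put $W=W_\A$. Two mixtures have the same distribution over rankings exactly when they give the same integral to every $f\in W$. For spaces of functions $X$ and $U$, we write $XU$ for the span of all products $xu$, and $U^j$ for the $j$-fold product. We use three standard facts.
\begin{itemize}
\item[(F1)] $1\in W_B$, and $W_BW_{B'}\subseteq W_{B\cup B'}$ for disjoint $B,B'$. This holds because the restrictions of a Plackett-Luce ranking to disjoint sets are independent Plackett-Luce rankings \citep[proof of Theorem~3]{Zhao16}.
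\item[(F2)] If $\emptyset\ne S\subseteq T\subseteq B$, then $\theta(S)/\theta(T)\in W_B$. It is the probability that the best alternative of $T$ lies in $S$.
\item[(F3)] $\dim W=m!$, because the point mass on any ranking is a limit of Plackett-Luce distributions.
\end{itemize}

\section{When Two Plackett-Luce Mixtures Agree}

\begin{lem}\label{lem:polya}
Identity~\eqref{eq:polya} holds.
\end{lem}
\begin{proof}
By symmetry, let $V=m\succ\dots\succ1$. Put $b_l=\theta_1+\dots+\theta_l$. Then
\[
\theta_j\,\frac{\PL(V|\theta+\lambda e_j)}{\PL(V|\theta)}=(\theta_j+\lambda)\prod_{l=j}^m\frac{b_l}{b_l+\lambda}.
\]
The sums $T_h=\sum_{j\le h}(\theta_j+\lambda)\prod_{l=j}^h\frac{b_l}{b_l+\lambda}$ satisfy $T_0=0$ and $T_h=(T_{h-1}+\theta_h+\lambda)\frac{b_h}{b_h+\lambda}$. By induction $T_h=b_h$, so $T_m=|\theta|$.
\end{proof}

To see where the identity comes from, start an urn with masses $\theta$ and add mass $\lambda$ to each color drawn. The order in which colors first appear has law $\mathrm{PL}(\theta)$. The draws are exchangeable, so discarding the first one leaves this law unchanged. Conditioning on that draw gives \eqref{eq:polya}.

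Call a function $\varphi:\R^m_{>0}\to\R$ {\em harmonic} if it is invariant under scaling and
\begin{equation}\label{eq:harm}
\sum_{j=1}^m\theta_j\big(\varphi(\theta+\lambda e_j)-\varphi(\theta)\big)=0\qquad\text{for all }\theta\in\R^m_{>0},\ \lambda>0.
\end{equation}
By Lemma~\ref{lem:polya}, every element of $W$ is harmonic. We prove the converse, first on small grids and then globally. To obtain a finite sequence of moves we need it for arbitrary functions, so we assume neither continuity nor measurability.

Let $N=2^m-1$ and $Q(\theta)=\prod_{\emptyset\ne S\subseteq\A}\theta(S)$. For $w\in W$, the product $Qw$ is a homogeneous polynomial of degree $N$. Let $\mathcal G=\{a\in\mathbb Z^m_{\ge0}:|a|\le N+1\}$. A polynomial of degree at most $N$ is determined by its values on any grid $\beta+\lambda\mathcal G$ with $\lambda>0$.

\begin{lem}\label{lem:grid}
For every compact $K\subset\R^m_{>0}$ there is $\lambda_0>0$ with the following property. If $\varphi$ is harmonic, $\beta\in K$ and $0<\lambda<\lambda_0$, then $\varphi$ agrees on $\beta+\lambda\mathcal G$ with an element of $W$.
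\end{lem}
\begin{proof}
Apply \eqref{eq:harm} at $\beta+\lambda a$ with step $r\lambda$. The values $v(a)=\varphi(\beta+\lambda a)$, $a\in\mathcal G$, solve the linear system
\begin{equation}\label{eq:sys}
\sum_{j=1}^m(\beta_j+\lambda a_j)\big(v(a+re_j)-v(a)\big)=0\qquad(1\le r\le m,\ \ |a|+r\le N+1).
\end{equation}
We first bound the dimension of its solution space at $\lambda=0$. View $v$ as the linear functional $u^a\mapsto v(a)$ on polynomials in $u_1,\dots,u_m$ of degree at most $N+1$. With $p_r=\sum_j\beta_ju_j^r$, the system says that $v$ vanishes on the polynomials $u^a(p_r-|\beta|)$ with $|a|+r\le N+1$.

The forms $p_1,\dots,p_m$ have no common zero in $\mathbb C^m\setminus\{0\}$. Indeed, let $z_1,\dots,z_h$ be the distinct nonzero coordinates of such a zero, and let $c_i>0$ be the sum of the $\beta_j$ with $u_j=z_i$. Then $\sum_ic_iz_i^r=0$ for $r=1,\dots,h$, which is impossible by the Vandermonde determinant. Hence the forms are a regular sequence, and $\R[u]/(p_1,\dots,p_m)$ has dimension $1\cdot2\cdots m=m!$.

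Fix a monomial basis of this quotient. By induction on the degree, every polynomial of degree at most $N+1$ is a combination of basis monomials of degree at most $N+1$ and of the polynomials $u^a(p_r-|\beta|)$ above. So at $\lambda=0$ the solution space has dimension at most $m!$. Matrix rank is lower semicontinuous and $K$ is compact, so the same bound holds for all $\beta\in K$ and all $\lambda$ below some $\lambda_0>0$.

For $\lambda>0$, restriction to $\beta+\lambda\mathcal G$ maps $W$ into the solution space. This map is injective, because the grid determines $Qw$. By (F3), it is onto when $\lambda<\lambda_0$.
\end{proof}

\begin{lem}\label{lem:harm}
Every harmonic function belongs to $W$.
\end{lem}
\begin{proof}
Let $\varphi$ be harmonic and put $\psi=Q\varphi$. Fix $\theta\in\R^m_{>0}$, an index $j$ and a real number $c>0$. Consider $t\mapsto\psi(\theta+tce_j)$ on the rationals $t>-\theta_j/c$. On any compact subinterval, Lemma~\ref{lem:grid} with $\lambda=c/M$ shows that its differences of order $N+1$ and step $1/M$ vanish for all large integers $M$. Any finite set of rationals lies in $\frac1M\mathbb Z$ for arbitrarily large $M$. So this function of rational $t$ is a polynomial of degree at most $N$.

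Now fix $\beta\in\R^m_{>0}$, write $y\beta=(y_1\beta_1,\dots,y_m\beta_m)$, and define
\[
F(a,y)=\psi(a+y\beta)\qquad\text{on }\ (\Q^m_{\ge0}\times\Q^m_{>0})\cup(\Q^m_{>0}\times\Q^m_{\ge0}).
\]
On each of these two product sets, $F$ is a polynomial of degree at most $N$ in each variable separately. By Lagrange interpolation it is a polynomial there. The two polynomials agree on $\Q^{2m}_{>0}$, so they are the same, and we call this polynomial $F$ as well. Since $\psi(2\theta)=2^N\psi(\theta)$, it is homogeneous of degree $N$. The same is true of
\[
G(\theta,y)=F(\theta-y\beta,\,y).
\]

Fix $y\in\Q^m_{\ge0}$, let $\mathbf 1=(1,\dots,1)$, and take a small rational $\lambda>0$. On the grid $\mathbf 1+y\beta+\lambda\mathcal G$, the polynomial $G(\cdot,y)$ equals $\psi$. By Lemma~\ref{lem:grid} it agrees there with $Qw_y$ for some $w_y\in W$. Both polynomials have degree at most $N$, so $G(\cdot,y)=Qw_y$.

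Thus for every such $y$, the polynomial $G(\cdot,y)$ is homogeneous of degree $N$ in $\theta$ alone. Since $G$ has total degree $N$, it does not involve $y$. Therefore
\[
\psi(\beta)=F(0,\mathbf 1)=G(\beta,\mathbf 1)=G(\beta,0)=Q(\beta)w_0(\beta).
\]
Finally, $Qw_0=F(\cdot,0)$ agrees with $\psi$ on $\Q^m_{>0}$, so $w_0$ does not depend on $\beta$. Hence $\varphi=w_0$.
\end{proof}

\begin{thm}\label{thm:moves}
For any $m\ge2$ and any two mixtures $\mu,\mu'$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\mu$ and $\mu'$ have the same distribution over rankings.
\item[(ii)] $\mu'-\mu$ is a finite linear combination of the measures $\rho_{\theta,\lambda}$.
\item[(iii)] A finite sequence of splits and merges transforms $\mu$ into $\mu'$.
\end{enumerate}
\end{thm}
\begin{proof}
Lemma~\ref{lem:polya} shows that (iii) implies (i).

\noindent{\bf (i) implies (ii).} Suppose (ii) fails. Then some linear functional on the space of finitely supported signed measures vanishes on every $\rho_{\theta,\lambda}$ but not on $\mu'-\mu$. Let $\varphi(\theta)$ be its value at $\delta_\theta$. Then $\varphi$ is harmonic, so $\varphi\in W$ by Lemma~\ref{lem:harm}. Since $\int\varphi\,d\mu\ne\int\varphi\,d\mu'$, statement (i) fails.

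\noindent{\bf (ii) implies (iii).} Write $\mu'-\mu=\sum_ic_i\rho_i$, and let $Z$ be the finite set of components that occur in the $\rho_i$. We must perform the moves without creating negative mass.

From any mixture, splits can place positive mass on any prescribed component $\gamma$ while keeping all existing components. To do so, take a component $\theta$ of the mixture and scale $\gamma$ so that $\gamma_j>\theta_j$ for all $j$. Split half the mass of $\theta$ with step $\gamma_1-\theta_1$. Then split half the mass of $(\gamma_1,\theta_2,\dots,\theta_m)$ with step $\gamma_2-\theta_2$, and so on.

Let $\mu_t=(1-t)\mu+t\mu'$ and fix $t\in[0,1]$. By the previous paragraph, a sequence of splits turns $\mu_t$ into a mixture $\mu_t+\eta$ that has mass at least $2\epsilon$ on each element of $Z$, for some $\epsilon>0$. For all $t'\in[0,1]$ near $t$ we have $\mu_{t'}\ge\mu_t/2$. The same splits at half size therefore turn $\mu_{t'}$ into $\mu_{t'}+\eta/2$.

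In particular $\mu_t$ is connected to $\mu_t+\eta/2$, which has mass at least $\epsilon$ on each element of $Z$. All masses of each $\rho_i$ lie in $[-1,1]$. So if $|t'-t|\sum_i|c_i|<\epsilon$, we can apply the moves $(t'-t)c_i\rho_i$ to $\mu_t+\eta/2$ one after another, and we arrive at $\mu_{t'}+\eta/2$. Thus $\mu_t$ is connected to $\mu_{t'}$ for all $t'$ near $t$. Being connected is an equivalence relation, and its classes are open in $[0,1]$. So there is only one class.
\end{proof}

\section{Identifiability of a Given Parameter}

\begin{dfn}\label{dfn:good}
(Resolving set). A set $B\subseteq\A$ is {\em resolving} for a $k$-PL parameter if, for every two of its components $\theta$ and $\theta'$, the restrictions $\theta_B$ and $\theta'_B$ are not proportional, and the pair $(\theta(S),\theta'(S))$ takes at least $640k$ values as $S$ ranges over the nonempty subsets of $B$.
\end{dfn}

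\begin{thm}\label{thm:cert}
There is an absolute constant $C_0$ such that, for any $k\ge2$ and any $m$, every $k$-PL parameter with at least $C_0\log^5k$ pairwise disjoint resolving sets is identifiable.
\end{thm}

The main step is to find, for any set of components, a function in $W$ that vanishes on a third of them but not on all. By (F1), we may multiply functions of disjoint sets of alternatives, but we may use each set only once. Lemma~\ref{lem:plun} lets us reason about repeated use of one set. Lemmas~\ref{lem:frac} and~\ref{lem:kesten} show that a few repetitions already yield rational functions of degree comparable to $k$.

\subsection{Three Tools}

\begin{lem}\label{lem:plun}
Let $X\ne0$ and $U$ be spaces of real functions on a finite set, with $U$ spanned by functions without zeros. If $\dim XU\le K\dim X$, then some nonzero subspace $Y\subseteq X$ satisfies $\dim YU^j\le K^j\dim Y$ for all $j\ge1$.
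\end{lem}
\begin{proof}
Choose a nonzero $Y\subseteq X$ that minimizes $K'=\dim YU/\dim Y$, so that $K'\le K$. Let $z_1,z_2,\dots$ be functions without zeros, let $Z_i$ be the span of the first $i$ of them, and put $Y_i=\{y\in Y:z_iy\in Z_{i-1}Y\}$. Then $\dim Z_iY-\dim Z_{i-1}Y=\dim Y-\dim Y_i$. Since $z_iY_iU\subseteq z_iYU\cap Z_{i-1}YU$, and $\dim Y_iU\ge K'\dim Y_i$ by minimality,
\[
\dim Z_iYU-\dim Z_{i-1}YU\le\dim YU-\dim Y_iU\le K'(\dim Y-\dim Y_i).
\]
Summing over $i$ gives $\dim ZYU\le K\dim ZY$ for every $Z$ spanned by functions without zeros. Take $Z=U^{j-1}$ and use induction on $j$.
\end{proof}

\begin{lem}\label{lem:frac}
Let $\ell_1,\dots,\ell_r$ and $h_1,\dots,h_r$ be nonzero real linear forms in variables $\xi_0,\dots,\xi_b$, and let $D\ge1$ be an integer. Suppose that every subspace $H$ spanned by some of the $\ell_i$ satisfies
\begin{equation}\label{eq:hall}
\#\{i\le r:\ell_i\in H\}\le\#\{i\le r:h_i\in H\}+D.
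\end{equation}
Then $\prod_{i\le r}h_i/\ell_i$ is a linear combination of products of at most $D$ ratios $\xi_j/\ell_i$.
\end{lem}
\begin{proof}
This is clear for $r\le D$. For $r>D$, let $I$ be the ideal generated by all products of $r-D$ of the $\ell_i$, with distinct indices. Theorem~2.2 of \citet{Burity20}, which allows proportional forms, states that
\[
I=\bigcap_H(H)^{\max(0,\,n(H)-D)}.
\]
Here $H$ ranges over the subspaces in the lemma, $(H)$ is the ideal generated by $H$, and $n(H)=\#\{i:\ell_i\in H\}$. By \eqref{eq:hall}, $h_1\cdots h_r\in I$. By homogeneity it is a combination of the generators with coefficients that are forms of degree $D$. Divide by $\ell_1\cdots\ell_r$.
\end{proof}

For a finitely supported random vector $Y$, let $q(Y)=\max_y\Pr(Y=y)$ and $\kappa(Y)=\sum_y\Pr(Y=y)^2$. Thus $\kappa(Y)$ is the probability that two independent copies of $Y$ coincide. Adding an independent vector to $Y$ increases neither $q$ nor $\kappa$. We use the following case of the inequality of \citet{Kesten69}. There is an absolute constant $A$ such that independent, finitely supported real variables $Y_1,\dots,Y_n$ with $q(Y_i)\le q_0\le3/4$ satisfy $q(\sum_iY_i)\le Aq_0/\sqrt n$. This extends to random vectors, by applying a linear functional that is injective on the finitely many values involved.

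\begin{lem}\label{lem:kesten}
There is an absolute constant $s$ with the following property. Let $Y_1,\dots,Y_s$ be independent, finitely supported real random vectors, and let $\bar\kappa=\frac1s\sum_j\kappa(Y_j)$. If $q(\sum_jY_j)\le\frac12$, then $q(\sum_jY_j)\le\frac34\bar\kappa$.
\end{lem}
\begin{proof}
If $\bar\kappa\ge2/3$ there is nothing to prove. Otherwise, by Markov's inequality, at least $s/9$ indices have $\kappa(Y_j)\le\frac98\bar\kappa<\frac34$. Form $\lfloor s/18\rfloor$ disjoint pairs of them. For each pair, Cauchy-Schwarz gives $q(Y_i+Y_j)\le\sqrt{\kappa(Y_i)\kappa(Y_j)}\le\frac98\bar\kappa$. By Kesten's inequality, $q(\sum_jY_j)\le\frac98A\bar\kappa/\sqrt{\lfloor s/18\rfloor}$. This is at most $\frac34\bar\kappa$ when $s$ is large enough.
\end{proof}

\subsection{Separating the Components}

Fix a $k$-PL parameter with $k\ge2$, and fix a weight vector for each component. With $s$ from Lemma~\ref{lem:kesten}, set
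\[
d=\lceil\log(640k)\rceil,\qquad b=sd+2,\qquad D=5\big((b+1)^2+4\big),\qquad t=\lfloor2D\log k\rfloor+1.
\]
Note that $tb=O(\log^4k)$.

\begin{lem}\label{lem:third}
Let $B$ be a union of $tb$ disjoint resolving sets, and let $\Gamma$ be a set of $n\ge2$ of the components. Then some $f\in W_B$ vanishes on at least $n/3$ elements of $\Gamma$, but not on all of them.
\end{lem}
\begin{proof}
In this proof all functions are restricted to $\Gamma$. For $S\subseteq\A$, let $x_S\in\R^\Gamma$ be the function $\theta\mapsto\theta(S)$. Divide the resolving sets into $t$ {\em blocks} of $b$ sets each.

\vspace{1mm}
\noindent{\bf Step 1: a space $U$ for each block.} Within a block we choose disjoint nonempty sets $S_0,\dots,S_b$ and a partition of $\{1,\dots,b\}$ into cells $J_1,\dots,J_s$ such that
\begin{enumerate}
\item[(a)] $x_{S_{b-1}}/x_{S_b}$ is not constant on $\Gamma$;
\item[(b)] $\kappa\big(\sum_{i\in J}z_ix_{S_i}\big)\le\frac1{320k}$ for each cell $J$, where the $z_i$ are independent uniform bits.
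\end{enumerate}
One resolving set supplies two singletons $S_{b-1},S_b$ satisfying (a), and another supplies an arbitrary nonempty $S_0$. Each cell receives one subset from each of $d$ further resolving sets, chosen greedily as follows. Let $Y$ be the random sum built so far, and let $Y'$ be an independent copy. For a new uniform bit $z$,
\[
\kappa(Y+zx_S)=\tfrac12\kappa(Y)+\tfrac12\Pr(Y-Y'=x_S).
\]
The next resolving set offers at least $640k$ different vectors $x_S$, so one of them has $\Pr(Y-Y'=x_S)\le\frac1{640k}$. After $d$ such choices, $\kappa\le2^{-d}+\frac1{640k}\le\frac1{320k}$. Finally we add the indices $b-1$ and $b$ to $J_1$, which preserves (b).

Let $\xi_0,\dots,\xi_b$ be formal variables, evaluated on $\Gamma$ by $\xi_i\mapsto x_{S_i}$, and put $|\xi|=\xi_0+\dots+\xi_b$. Define
\[
U=\mathrm{span}\Big\{\xi_i\Big/\sum\nolimits_{j\in T}\xi_j\ :\ i\in T\subseteq\{0,\dots,b\}\Big\}\subseteq\R^\Gamma.
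\]
This space contains $1$ and is spanned by positive functions.

Let $U_1,\dots,U_t$ be the spaces of the $t$ blocks. Put $X_l=U_1\cdots U_l$, with $X_0$ the constants. Then $X_t$ contains every $X_l$ and every $U_l$. By (F1) and (F2), each element of $X_t$ is the restriction of an element of $W_B$. If the lemma is false, then
\begin{equation}\label{eq:few}
\text{every nonzero element of $X_t$ has fewer than $n/3$ zeros.}
\end{equation}
We assume \eqref{eq:few} and derive a contradiction.

\vspace{1mm}
\noindent{\bf Step 2: for each block, some $g\in U^{2D}$ has at least $n/3$ and fewer than $2n/3$ zeros.}
Draw linear forms $\ell_1,\dots,\ell_{32n}$ and $h_1,\dots,h_{32n}$ independently, using fresh uniform bits $z_i,z_i'$ for each form. Each $\ell$ is $\xi_0+\sum_{i=1}^bz_i\xi_i$. Each $h$ is
\[
h=\begin{cases}
\sum_{i\in J}(z_i-z'_i)\xi_i\ \text{ for a uniformly random cell }J,&\text{with probability }7/8,\\[1mm]
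\theta(S_b)\xi_{b-1}-\theta(S_{b-1})\xi_b\ \text{ for a uniformly random }\theta\in\Gamma,&\text{with probability }1/8.
\end{cases}
\]
We bound the probabilities of three bad events.

{\em Some $h_i$ vanishes on all of $\Gamma$.} By (a), a form of the second kind never does. By (b), a form of the first kind does so with probability at most $\frac1{320k}$. The event has probability at most $\frac{32n}{320k}\le\frac1{10}$.

{\em The product of all the $h_i$ has fewer than $n/3$ zeros.} A form of the second kind vanishes at the chosen $\theta$. So a given point of $\Gamma$ fails to be a zero with probability at most $(1-\frac1{8n})^{32n}\le e^{-4}$. By Markov's inequality, the event has probability at most $\frac32e^{-4}<\frac1{10}$.

{\em Inequality~\eqref{eq:hall} fails for some $r\le32n$ and some space $H$ of formal linear forms spanned by possible values of $\ell$.} Each such $H$ is spanned by at most $b+1$ of the $2^b$ possible values, so there are at most $2^{(b+1)^2}$ of them. If $H$ contains $\xi_1,\dots,\xi_b$, it contains every $h_i$, and \eqref{eq:hall} holds.

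Otherwise, let $Y_j$ be the class of $\sum_{i\in J_j}z_i\xi_i$ modulo $H$. Some $\xi_i$ with $i\ge1$ lies outside $H$, so $q(\sum_jY_j)\le\frac12$. By Lemma~\ref{lem:kesten},
\[
p:=\Pr(\ell\in H)\le\tfrac34\bar\kappa,\qquad\text{while}\qquad p':=\Pr(h\in H)\ge\tfrac78\bar\kappa.
\]
Hence $p\le\frac67p'$. The independent increments $\zeta_i=\mathbf 1[\ell_i\in H]-\mathbf 1[h_i\in H]$ therefore satisfy
\[
\mathbb E\,(7/6)^{\zeta_i}=(1+p/6)(1-p'/7)\le1.
\]
By the maximal inequality for nonnegative supermartingales, their partial sums ever exceed $D$ with probability at most $(6/7)^D\le2^{-(b+1)^2-4}$. By the union bound, the event has probability at most $\frac1{16}$.

Fix an outcome in which none of the three events occurs. Each $h_i/|\xi|$ is then a nonzero element of $U$, so $h_i$ has fewer than $n/3$ zeros by \eqref{eq:few}. Let $r$ be the first index for which $h_1\cdots h_r$ has at least $n/3$ zeros. This product has fewer than $2n/3$ zeros. Put
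\[
g=\Big(\frac{\xi_0}{|\xi|}\Big)^{D}\prod_{i\le r}\frac{h_i}{\ell_i},
\]
which has the same zeros. We have $\frac{\xi_0}{|\xi|}\in U\subseteq U^2$ and
\[
\frac{\xi_0}{|\xi|}\cdot\frac{\xi_j}{\ell_i}=\frac{\xi_j}{|\xi|}\cdot\frac{\xi_0}{\ell_i}\in U^2.
\]
So Lemma~\ref{lem:frac} gives $g\in U^{2D}$.

\vspace{1mm}
\noindent{\bf Step 3: the contradiction.} Since $\dim X_0=1$ and $\dim X_t\le k$, some $l$ satisfies $\dim X_{l-1}U_l\le k^{1/t}\dim X_{l-1}$. Put $U=U_l$. By Lemma~\ref{lem:plun} and the choice of $t$, some nonzero subspace $Y\subseteq X_t$ satisfies
\[
\dim YU^{2D}\le k^{2D/t}\dim Y<2\dim Y.
\]
Let $g\in U^{2D}$ be the function from Step 2, and let $0\ne y\in Y$. By \eqref{eq:few}, $y$ has fewer than $n/3$ zeros, and $g$ has fewer than $2n/3$, so $gy\ne0$. But $gy$ has at least $n/3$ zeros, so $gy\notin Y$, again by \eqref{eq:few}. Thus $Y+gY$ has dimension $2\dim Y$. It is contained in $YU^{2D}$, which is a contradiction.
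\end{proof}

\begin{lem}\label{lem:indep}
Let $B$ be a union of $\lceil2\log k\rceil\,tb$ disjoint resolving sets. Then the $k$ components induce linearly independent distributions over the rankings of $B$.
\end{lem}
\begin{proof}
Otherwise there is a nonempty set $\Gamma_0$ of components, with coefficients $c_\theta\ne0$, such that $\sum_{\theta\in\Gamma_0}c_\theta f(\theta)=0$ for all $f\in W_B$. Divide $B$ into $\lceil2\log k\rceil$ parts $B_1,B_2,\dots$, each a union of $tb$ resolving sets. While $|\Gamma_{i-1}|\ge2$, apply Lemma~\ref{lem:third} to $B_i$ and $\Gamma_{i-1}$ to obtain $f_i\in W_{B_i}$. Let $\Gamma_i$ be the set of points of $\Gamma_{i-1}$ where $f_i\ne0$.

Then $1\le|\Gamma_i|\le\frac23|\Gamma_{i-1}|$, so we reach a single component within $\lceil2\log k\rceil$ steps. By (F1), the product of the $f_i$ lies in $W_B$. It is nonzero at exactly one point of $\Gamma_0$, which is a contradiction.
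\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:cert}: }
Let $\mu=\sum_r\alpha_r\delta_{\theta^{(r)}}$. If $C_0$ is large enough, there are disjoint sets $B_1,B_2,B_3$ such that $B_1$ and $B_2$ are as in Lemma~\ref{lem:indep} and $B_3$ is resolving. Let $\mathbf p_i(\theta)$ be the vector of probabilities of the rankings of $B_i$ under $\theta$. The joint law of the three restricted rankings is
\[
\mathbf T=\sum_{r=1}^k\alpha_r\,\mathbf p_1(\theta^{(r)})\otimes\mathbf p_2(\theta^{(r)})\otimes\mathbf p_3(\theta^{(r)}).
\]
The first two families of vectors are linearly independent, and no two vectors of the third are proportional. Their Kruskal ranks therefore sum to at least $2k+2$. By the theorem of \citet{Kruskal77}, every expression of $\mathbf T$ as a sum of at most $k$ rank-one tensors consists of these same $k$ terms.

Let $\mu'$ be a mixture with at most $k$ components and the same distribution over rankings. Each $\mathbf p_i$ sums to one, so we can write $\mu'=\sum_r\alpha_r\delta_{\gamma^{(r)}}$ with $\mathbf p_i(\gamma^{(r)})=\mathbf p_i(\theta^{(r)})$ for all $i$ and $r$.

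Fix $r$. By Lemma~\ref{lem:indep}, some $f\in W_{B_1}$ equals $1$ at $\theta^{(r)}$ and $0$ at the other components of $\mu$. It takes the same values at the corresponding components of $\mu'$. For $g\in W_{\A\setminus B_1}$ we have $fg\in W$, and integrating it gives $\alpha_rg(\theta^{(r)})=\alpha_rg(\gamma^{(r)})$. By (F2), $\theta^{(r)}$ and $\gamma^{(r)}$ are proportional on $\A\setminus B_1$. In the same way they are proportional on $\A\setminus B_2$. These two sets cover $\A$ and both contain $B_3$, so $\theta^{(r)}$ and $\gamma^{(r)}$ are the same component. Hence $\mu'=\mu$.
\hfill$\blacksquare$

\subsection{The Threshold in Terms of Distance}

Recall that the distance between $\theta$ and $\theta'$ is $m-\max\{|B|:\theta_B\text{ and }\theta'_B\text{ are proportional}\}$. We say that $\theta$ has {\em distinct subset sums} if the $2^m$ numbers $\theta(S)$ are all different.

\begin{thm}\label{thm:dist}
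There is an absolute constant $C$ such that the following hold for all $k\ge2$.
\begin{enumerate}
\item[(i)] Suppose the components of a $k$-PL parameter are at pairwise distance at least $\Delta\ge C\log^6k$. If $Ck\log^{10}k\le\Delta m$, or if every component has distinct subset sums, then the parameter is identifiable.
\item[(ii)] If $\Delta$ is an integer with $1\le\Delta\le m/2$ and $2k\ge\Delta(m-\Delta)+2$, then some $k$-PL parameter whose components are at pairwise distance $\Delta$ is non-identifiable.
\end{enumerate}
\end{thm}
\begin{proof}
{\bf (i)} Let $T=\lceil C_0\log^5k\rceil$, and assign each alternative independently and uniformly to one of $T$ sets. We show that, with probability at least $1/2$, all $T$ sets are resolving. Theorem~\ref{thm:cert} then applies.

Take two components $\theta,\theta'$, and let $\tau$ be a median of the ratios $\theta'_i/\theta_i$. At least $\Delta$ ratios differ from $\tau$. By symmetry, assume that $L=\{i:\theta'_i/\theta_i<\tau\}$ has at least $\Delta/2$ elements. Its complement $M$ has at least $m/2$ elements. By the Chernoff bound, a given set $B$ of the partition satisfies
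\[
|B\cap L|\ge\frac{\Delta}{4T}\qquad\text{and}\qquad|B\cap M|\ge\frac m{4T},
\]
except with probability $2e^{-\Delta/(16T)}$. For large $C$ we have $k^2Te^{-\Delta/(16T)}\le\frac12$. So with probability at least $1/2$, these bounds hold for all pairs and all $T$ sets.

Assume that they do. Then $B$ meets both $L$ and $M$, so $\theta_B$ and $\theta'_B$ are not proportional. If $\theta$ has distinct subset sums, the pair $(\theta(S),\theta'(S))$ takes $2^{|B|}-1$ values on nonempty $S\subseteq B$. This is at least $640k$ for large $C$.

In the other case, order $B\cap L$ and $B\cap M$ arbitrarily, and let $S$ be the union of a nonempty initial segment of each. Different choices of $S$ give different pairs $(\theta(S),\theta'(S))$. Indeed, the difference of two such pairs has the form $\pm v\pm v'$, with $v$ and $v'$ not both zero. Here $v$ is zero or has slope less than $\tau$, and $v'$ is zero or has slope at least $\tau$, so the difference is nonzero. We obtain at least $\Delta m/(16T^2)$ values, which is at least $640k$ for large $C$.

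\vspace{1mm}
\noindent{\bf (ii)} Let $\theta^u$ give weight $u>0$ to the first $\Delta$ alternatives and weight $1$ to the others. Any two members of this family are at distance $\Delta$. For a ranking $V$,
\[
\PL(V|\theta^u)=\frac{u^\Delta}{\prod_{j=1}^m(a_ju+b_j)},
\]
where $a_j$ and $b_j$ count the alternatives of the two kinds among the last $j$ positions. The pairs $(a_j,b_j)$ are distinct. Factors with $a_j=0$ are constants. At most $\Delta$ factors have $b_j=0$, and their powers of $u$ cancel against the numerator. So with
\[
E(u)=\prod_{i=1}^\Delta\prod_{j=1}^{m-\Delta}(iu+j),
\]
the product $E(u)\PL(V|\theta^u)$ is a polynomial. Probabilities are bounded, so its degree is at most $\Delta(m-\Delta)\le2k-2$.

Take $0<u_1<\dots<u_{2k}$ and put $c_r=E(u_r)/\prod_{r'\ne r}(u_r-u_{r'})$. A divided difference of order $2k-1$ annihilates polynomials of degree at most $2k-2$, so $\sum_rc_r\PL(V|\theta^{u_r})=0$ for all $V$. Summing over $V$ gives $\sum_rc_r=0$. The $c_r$ alternate in sign. After normalization, the positive and negative parts are two different $k$-PL parameters with the same distribution over rankings.
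\end{proof}

In particular, there are absolute constants $c,C'>0$ such that the following holds for $C'\log^6m\le\Delta\le m/2$. All parameters with pairwise distance at least $\Delta$ are identifiable when $k\le c\,\Delta m/\log^{10}m$, and some are not when $k\ge\Delta m/2+1$.

Some hypothesis on distance is needed even when subset sums are distinct. For $m\ge3$ and generic $\theta$ and $\lambda$, the $m$ components on the right of \eqref{eq:polya} have distinct subset sums and are at pairwise distance $2$.

\section{An Algorithm for Certifying Identifiability}\label{sec:alg}

Theorem~\ref{thm:cert} leads to the following test, which never enumerates rankings.

\begin{algorithm}[h]
{\bf Input}: a $k$-PL parameter with $k\ge2$ and rational weights.

1. Assign each alternative uniformly at random to one of $\lceil C_0\log^5k\rceil$ sets.

2. For each set $B$ and each pair of components $\theta,\theta'$, check that $\theta_B$ and $\theta'_B$ are not proportional. Then list the values of $(\theta(S),\theta'(S))$ for nonempty $S\subseteq B$, adding one alternative at a time and stopping once $640k$ values are found.

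3. Output ``identifiable'' if every set is resolving, and ``unknown'' otherwise.
\caption{Certifying a $k$-PL parameter}\label{alg}
\end{algorithm}

Each list has $O(k)$ entries, so Algorithm~\ref{alg} uses $O(k^3m\log k)$ arithmetic operations on numbers of polynomial length. By Theorem~\ref{thm:cert}, the output ``identifiable'' is always correct. The proof of Theorem~\ref{thm:dist} shows that this output has probability at least $1/2$ under either hypothesis of part (i). The test is one-sided, so it does not decide identifiability for every input. The constant $C_0$ is large, and the guarantee is asymptotic. It says nothing about an election with five candidates.

\section{Summary and Future Work}

We have shown that every coincidence between finite Plackett-Luce mixtures is generated by one identity, a single step of a P\'olya urn. We have also shown that components at pairwise distance $\Delta\ge\mathrm{polylog}(m)$ remain identifiable up to about $\Delta m$ components, which is tight up to logarithmic factors for $\Delta\le m/2$. They remain identifiable much further when their subset sums are distinct. Both guarantees can be certified in polynomial time.

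Several questions remain. Can the logarithmic factors in Theorem~\ref{thm:dist} be removed? With distinct subset sums, does distance $3$ already suffice for $k\le2^{cm}$? Theorem~\ref{thm:moves} gives no bound on the number of moves or on the size of the intermediate mixtures, and such bounds would be useful. Finally, we do not know the complexity of deciding exactly whether a given parameter is identifiable.

\begin{thebibliography}{99}

\bibitem[Allman et~al.(2009)]{Allman09}
E.~S. Allman, C.~Matias, and J.~A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. {\em Annals of Statistics}, 37, 2009.

\bibitem[Blackwell and MacQueen(1973)]{Blackwell73}
D.~Blackwell and J.~B. MacQueen. Ferguson distributions via P\'olya urn schemes. {\em Annals of Statistics}, 1, 1973.

\bibitem[Burity et~al.(2020)]{Burity20}
R.~Burity, \c{S}.~O. Toh\u{a}neanu, and Y.~Xie. Ideals generated by $a$-fold products of linear forms have linear graded free resolution. arXiv:2004.07430, 2020.

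\bibitem[Chierichetti et~al.(2018)]{Chierichetti18}
F.~Chierichetti, R.~Kumar, and A.~Tomkins. Learning a mixture of two multinomial logits. In {\em ICML}, 2018.

\bibitem[Feigin and Fuchs(1980)]{Feigin80}
B.~L. Feigin and D.~B. Fuchs. Homology of the Lie algebra of vector fields on the line. {\em Functional Analysis and Its Applications}, 14, 1980.

\bibitem[Gormley and Murphy(2008)]{Gormley08}
I.~C. Gormley and T.~B. Murphy. Exploring voting blocs within the Irish electorate: a mixture modeling approach. {\em Journal of the American Statistical Association}, 103, 2008.

\bibitem[Hivert and Thi\'ery(2004)]{Hivert04}
F.~Hivert and N.~M. Thi\'ery. Deformation of symmetric functions and the rational Steenrod algebra. In {\em Invariant Theory in All Characteristics}. AMS, 2004.

\bibitem[Kahn et~al.(1995)]{Kahn95}
J.~Kahn, J.~Koml\'os, and E.~Szemer\'edi. On the probability that a random $\pm1$-matrix is singular. {\em Journal of the American Mathematical Society}, 8, 1995.

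\bibitem[Kesten(1969)]{Kesten69}
H.~Kesten. A sharper form of the Doeblin-L\'evy-Kolmogorov-Rogozin inequality for concentration functions. {\em Mathematica Scandinavica}, 25, 1969.

\bibitem[Kruskal(1977)]{Kruskal77}
J.~B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. {\em Linear Algebra and its Applications}, 18, 1977.

\bibitem[Lecouvey(2014)]{Lecouvey14}
C.~Lecouvey. Pl\"unnecke and Kneser type theorems for dimension estimates. {\em Combinatorica}, 34, 2014.

\bibitem[Li et~al.(2026)]{Li26}
D.~Li, Z.~Zhang, L.~Wang, and H.~R. Zhang. MoPLEx: estimating Plackett-Luce mixture models for multi-objective alignment. arXiv:2608.25200, 2026.

\bibitem[Luce(1959)]{Luce59}
R.~D. Luce. {\em Individual Choice Behavior: A Theoretical Analysis}. Wiley, 1959.

\bibitem[Nguyen and Gupta(2026)]{Nguyen26}
H.~D. Nguyen and M.~Gupta. On the identifiability of Dirichlet mixture models. arXiv:2603.21914, 2026.

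\bibitem[Petridis(2012)]{Petridis12}
G.~Petridis. New proofs of Pl\"unnecke-type estimates for product sets in groups. {\em Combinatorica}, 32, 2012.

\bibitem[Plackett(1975)]{Plackett75}
R.~L. Plackett. The analysis of permutations. {\em Applied Statistics}, 24, 1975.

\bibitem[Sturmfels and Welker(2012)]{Sturmfels12}
B.~Sturmfels and V.~Welker. Commutative algebra of statistical ranking. {\em Journal of Algebra}, 361, 2012.

\bibitem[Tahmasebi et~al.(2018)]{Tahmasebi18}
B.~Tahmasebi, S.~A. Motahari, and M.~A. Maddah-Ali. On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444, 2018.

\bibitem[Tang(2020)]{Tang20}
W.~Tang. Learning an arbitrary mixture of two multinomial logits. arXiv:2007.00204, 2020.

\bibitem[Zhang et~al.(2022)]{Zhang22}
X.~Zhang, X.~Zhang, P.-L. Loh, and Y.~Liang. On the identifiability of mixtures of ranking models. arXiv:2201.13132, 2022.

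\bibitem[Zhao et~al.(2016)]{Zhao16}
Z.~Zhao, P.~Piech, and L.~Xia. Learning mixtures of Plackett-Luce models. In {\em ICML}, 2016. arXiv:1603.07323.

\bibitem[Zhao and Xia(2019)]{Zhao19}
Z.~Zhao and L.~Xia. Learning mixtures of Plackett-Luce models from structured partial orders. In {\em NeurIPS}, 2019.

\end{thebibliography}
\end{document}
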